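\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Counting the non-stationary iterates: quantitative last-iterate convergence of stochastic momentum methods with feedback step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For smooth non-convex objectives, the gradient at the last iterate of a stochastic momentum method is known to tend to zero, but this limit gives no quantitative information. We equip the stochastic unified momentum method, with any constant momentum factor $\mu\in[0,1)$, with a step size that rises and falls according to the distance recently travelled. Suppose that the objective is $L$-smooth, its initial gap is at most $\Delta$, the noise variance is at most $\sigma^2$, and these constants are known. Then the expected number of iterates in the entire infinite run with gradient norm above $\epsilon$ is $O(L\Delta\sigma^2\epsilon^{-4}+L\Delta(1-\mu)^{-1}\epsilon^{-2})$, for all $\epsilon$ at once. For small $\epsilon$, this is the order of the dimension-free minimax cost of finding a single $\epsilon$-stationary point. A version that knows none of the constants still makes the fourth powers of the gradient norms summable almost surely. No deterministic schedule and no non-increasing adaptive step size has either guarantee, even in dimension two. We also treat heavy-tailed noise and gradient domination. Finally, a restarted variant converges in the last iterate, in Goldstein's sense, on locally Lipschitz losses that are bounded below, including those of ReLU networks. It needs a known local bound on the second moment of the stochastic gradient, and no bound on the weights.
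\end{abstract}

\end{frontmatter}

\section{Introduction}

Training a neural network leads to the problem
\begin{equation}
\min_{x\in\R^d} f(x):=\E_\xi[\ell(x,\xi)],
\end{equation}
in which $f$ is non-convex and is observed through unbiased noisy gradients $g_t$. The usual solvers are stochastic gradient descent (SGD) and its heavy ball and Nesterov variants, with step sizes $\eta_t$ fixed in advance. Their theory gives two kinds of guarantee.

The first kind concerns a randomly chosen iterate or the best iterate. Let $\nabla f$ be $L$-Lipschitz, let $f(x_1)-\inf f\le\Delta$, and let the variance be at most $\sigma^2$. For small $\epsilon$, SGD tuned to $\epsilon$ finds one point with expected gradient norm at most $\epsilon$ in $O(L\Delta\sigma^2\epsilon^{-4})$ steps \cite{GL}. In high dimension no algorithm does better \cite{ACD}.

The second kind concerns the last iterate, which is the one kept in practice. Bertsekas and Tsitsiklis \cite{BT} showed that $\nabla f(x_t)\to0$ almost surely for SGD with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Xu, Liu, Lu, Kong and Mandic \cite{Xu}, whose paper is our starting point, proved $\E\|\nabla f(x_t)\|\to0$ for the stochastic unified momentum (SUM) method, with constant momentum and without bounding the weights. Almost sure versions and wider classes of schedules appear in \cite{LY,Jin}. These limits come without a rate, and fixed-step SGD has no worst-case guarantee at a prescribed iterate \cite{DS}. The almost sure rates of \cite{SGD,LY} for general non-convex objectives apply to the best iterate and have the form $\min_{t\le T}\|\nabla f(x_t)\|^2=o(T^{-1/2+\delta})$ with $\delta>0$.

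The two kinds of guarantee can be compared through the count
\begin{equation}
N(\epsilon):=\#\{t\ge1:\|\nabla f(x_t)\|>\epsilon\}.
\end{equation}
Last-iterate convergence says exactly that $N(\epsilon)$ is finite for every $\epsilon>0$. The first $\epsilon$-stationary iterate occurs by time $N(\epsilon)+1$, but $N(\epsilon)$ also counts every later relapse. Bounding such counts for all $\epsilon$ at once is the idea behind the Uniform-PAC criterion of reinforcement learning \cite{DLB}. We ask two questions:
\begin{itemize}
\item[1)] Can the total number of non-stationary iterates be as small as the number of steps needed to find one stationary point?
\item[2)] Can this be achieved by a step-size schedule?
\end{itemize}

The first answer is yes and the second is no. Our contributions are as follows.
\begin{itemize}
\item For known $L,\sigma,\Delta$ and every constant momentum factor $\mu\in[0,1)$, SUM with a feedback step size satisfies
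\begin{equation}\label{eq:intro}
\E\sum_{t=1}^\infty\frac{\|\nabla f(x_t)\|^4}{\sigma^2+\|\nabla f(x_t)\|^2/(1-\mu)}\le CL\Delta
\end{equation}
with an absolute constant $C$ (Theorem \ref{thm:main}, which also covers heavy tails). This is a stochastic counterpart of the bound $\sum_t\|\nabla f(x_t)\|^2\le2L\Delta$ for gradient descent. It gives last-iterate convergence and the optimal order of $\E N(\epsilon)$ for small $\epsilon$.

\item Without knowledge of $L$, $\sigma$ or $\Delta$, we still obtain $\sum_t\|\nabla f(x_t)\|^4<\infty$ almost surely (Theorem \ref{thm:free}). The average of the first $T$ squared gradient norms is therefore $o(T^{-1/2})$, with no loss in the exponent and no logarithm.

\item If $f-\inf f\le A\|\nabla f\|^\alpha$ for some $\alpha\in(0,2]$, the method with known $L$ and $\sigma$ has last-iterate error $\E f(x_t)-\inf f=O(t^{-\alpha/(4-\alpha)})$. It uses neither $A$ nor $\alpha$ (Theorem \ref{thm:KL}).

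\item For locally Lipschitz losses that are bounded below, a restarted variant converges in the last iterate in Goldstein's sense (Theorem \ref{thm:ns}). It needs a known second-moment bound, which may grow arbitrarily fast with the weights. This covers ReLU networks of any depth on finite data, with no bound on the weights.

\item For SUM with any deterministic schedule, or any non-increasing adaptive step size, the worst-case value of $\E N(\epsilon)$ is infinite for some $\epsilon$. This already happens for $d=2$ and $L=\sigma=\Delta=1$ (Theorem \ref{thm:lower}).
\end{itemize}

Section 2 describes the methods and their antecedents. Section 3 proves the upper bounds, Section 4 proves the impossibility results, and Section 5 concludes.\\

\noindent{\bf Notations.} Norms are Euclidean, $f^*=\inf f$, and $\Delta>0$ is an upper bound on $f(x_1)-f^*$. We write $\E_t$ for expectation given the history before step $t$. The steps are grouped into blocks, and $\E_{(k)}$ and $\Prob_{(k)}$ condition on the history before block $k$. For $p\in(1,2]$ we put
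\[
\nu=\frac{p}{p-1},\qquad q=2+\nu,
\]
so that finite variance corresponds to $p=\nu=2$ and $q=4$. The symbol $C$ denotes absolute constants, and subscripts on $C$ indicate any dependence on exponents.

\section{Stochastic unified momentum methods with feedback}

Fix $\mu\in[0,1)$ and $\lambda\in[0,1/(1-\mu)]$, and let $\tilde\lambda=(1-\mu)\lambda$. In the form given in \cite{Xu}, following \cite{Yan,Zou}, SUM starts from $m_0=0$ and iterates
\begin{equation}\label{eq:sum}
{\rm SUM}:\quad
\begin{cases}
m_t=\mu m_{t-1}-\eta_tg_t,\\
x_{t+1}=x_t-\lambda\eta_tg_t+(1-\tilde\lambda)m_t.
\end{cases}
\end{equation}
Heavy ball, Nesterov momentum and SGD are the cases $\lambda=0$, $\lambda=1$ and $\mu=0$. As in \cite{Yan}, we use auxiliary sequences:
\begin{equation}\label{eq:wz}
w_t=x_t-\lambda\mu m_{t-1},\qquad z_t=w_t+\frac{\mu}{1-\mu}m_{t-1}.
\end{equation}
Substituting \eqref{eq:sum} gives $w_{t+1}-w_t=m_t$, and hence, for arbitrary step sizes,
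\begin{equation}\label{eq:ident}
\begin{gathered}
z_{t+1}=z_t-\frac{\eta_t}{1-\mu}g_t,\qquad w_{t+1}=\mu w_t+(1-\mu)z_{t+1},\\
x_t=(1-\tilde\lambda)w_t+\tilde\lambda z_t.
\end{gathered}
\end{equation}

\begin{assumption}\label{as:smooth}
The function $f$ is bounded below and $\nabla f$ is $L$-Lipschitz, with $L>0$. For some $p\in(1,2]$ and $\sigma>0$,
\[
\E_t[g_t]=\nabla f(x_t),\qquad \E_t\|g_t-\nabla f(x_t)\|^p\le\sigma^p.
\]
\end{assumption}

Algorithm \ref{alg:sum} keeps the step size constant while $z_t$ stays inside a ball. If $z_t$ reaches the boundary, the next ball has twice the radius. If the allotted time runs out first, the next ball has half the radius. For $p=2$ and small radii, the step size is proportional to the squared radius.

\begin{algorithm}[ht]
\caption{SUM with a feedback step size}\label{alg:sum}
{\bf Input:} $x_1$, $\mu$, $\lambda$, $p$, a radius $r_1>0$, and estimates $\hat L_k,\hat\sigma_k>0$ determined before block $k$.
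\begin{algorithmic}[1]
\State Set $m_0=0$ and $t=1$. Throughout, $z_t$ is given by \eqref{eq:wz}.
\For{$k=1,2,\dots$}
\State $t_k=t$, \ $a_k=z_t$
\State $n_k=\big\lceil \frac3{1-\mu}+\big(\frac{\hat\sigma_k}{\hat L_kr_k}\big)^\nu\big\rceil$, \ $\gamma_k=1/(200\hat L_kn_k)$
\Repeat
\State Draw a noisy gradient $g_t$ at $x_t$
\State $\theta_t=\max\{\theta\in[0,1]:\|z_t-\theta\gamma_kg_t-a_k\|\le r_k\}$
\State Apply \eqref{eq:sum} with $\eta_t=(1-\mu)\theta_t\gamma_k$, then set $t\leftarrow t+1$
\Until{$\|z_t-a_k\|=r_k$ or $t=t_k+n_k$}
\State $r_{k+1}=2r_k$ if $\|z_t-a_k\|=r_k$, and $r_{k+1}=r_k/2$ otherwise
\EndFor
\end{algorithmic}
{\bf Output:} The current iterate, at any time.
\end{algorithm}

The method uses one noisy gradient per step and stores one more vector than SUM. It needs no function values, horizon or target accuracy, and the momentum is never reset. Only the last step of a block can have $\theta_t<1$.

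\begin{remark}
Doubling and halving a radius, and the potential $f+cr^2$, come from stochastic trust-region methods \cite{CMS,BCMS}. The sample complexity results for those methods, such as \cite{JSX,HSP,DSC}, bound the work up to the first $\epsilon$-stationary iterate. Exit from a ball is used as a stopping test in \cite{FLZ}, and distance travelled is used to lower the step size in \cite{PDF}.

For $\mu=0$, inequality \eqref{eq:intro} would follow directly from the descent lemma if the batch size could be set to about $\sigma^2/\|\nabla f(x_t)\|^2$, as in the idealized norm test \cite{BCNW}. That norm is unknown, and tests with a fixed error probability can fail infinitely often. Lemma \ref{lem:track} bounds the total cost of these failures without a union bound, which is why no logarithm appears.
\end{remark}

Network losses rarely have a globally Lipschitz gradient, and they are often non-smooth. For them we use the following setting.

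\begin{assumption}\label{as:ns}
The function $f$ is locally Lipschitz and bounded below. The oracle $g(x,\xi)$ is jointly measurable and uses independent copies of $\xi$. There is a known non-decreasing $G:[0,\infty)\to(0,\infty)$ such that, for Lebesgue-almost every $x$,
\[
\E_\xi[g(x,\xi)]=\nabla f(x),\qquad \E_\xi\|g(x,\xi)\|^2\le G(\|x\|)^2.
\]
\end{assumption}

Let $\partial_\delta f(x)$ be the convex hull of the Clarke subdifferentials at all points within distance $\delta$ of $x$ \cite{Gold}. The point $x$ is \emph{$(\delta,\epsilon)$-stationary} if this set contains a vector of norm at most $\epsilon$. For a scale $\beta>0$, the Goldstein modulus \cite{KL} is
\[
\Gamma(x)=\inf\{\epsilon>0: x\text{ is }(\epsilon/\beta,\epsilon)\text{-stationary}\}.
\]
Inclusion of balls shows that $\Gamma$ is $\beta$-Lipschitz. It vanishes exactly at the Clarke critical points. Goldstein's lemma \cite{Gold} states that, if $0\notin\partial_\delta f(x)$, some step of length $\delta$ lowers $f$ by at least $\delta\,{\rm dist}(0,\partial_\delta f(x))$. Consequently
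\begin{equation}\label{eq:gold}
\Gamma(x)^2\le\beta(f(x)-f^*).
\end{equation}

Algorithm \ref{alg:ns} applies the same radius feedback to the clipped momentum iteration of Cutkosky, Mehta and Orabona \cite{CMO}, which forms its inner loop. Here $\Pi_\rho$ is the projection onto $\{m:\|m\|\le\rho\}$.

\begin{algorithm}[ht]
\caption{Restarted momentum with feedback}\label{alg:ns}
{\bf Input:} $x_1$, $\beta>0$, $r_1>0$ and $G$.
\begin{algorithmic}[1]
\State Set $t=1$
\For{$k=1,2,\dots$}
\State $a_k=x_t$, \ $m=0$, \ $G_k=G(\|a_k\|+2r_k)$
\State $n_k=\lceil G_k^2/(\beta r_k)^2\rceil$, \ $\rho_k=r_k/n_k$, \ $\gamma_k=\rho_k/(G_k\sqrt{n_k})$
\For{$n_k$ steps}
\State Draw $U_t$ uniformly on $[0,1]$ and $Z_t$ uniformly on the unit ball
\State $y_t=x_t+U_tm+\rho_kZ_t$, \ $g_t=g(y_t,\xi_t)$
\State $x_{t+1}=x_t+m$, \ $m\leftarrow\Pi_{\rho_k}(m-\gamma_kg_t)$, \ $t\leftarrow t+1$
\EndFor
\State Let $\bar g_k$ be the mean of the $g_t$ in this block
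\State $r_{k+1}=2r_k$ if $\|\bar g_k\|\ge30\beta r_k$, and $r_{k+1}=r_k/2$ otherwise
\EndFor
\end{algorithmic}
{\bf Output:} The current iterate, at any time. All draws are independent.
\end{algorithm}

\section{Main results}

\subsection{Technical lemmas}

Write $H_k=\{r_{k+1}=r_k/2\}$ for the event that block $k$ halves the radius. In the first lemma, $s_k$ stands for a rescaled gradient norm. The lemma shows that the radius is rarely much smaller than $s_k$.

\begin{lemma}\label{lem:track}
Let $r_k>0$, $s_k\ge0$ and $K_k\ge1$ be determined before block $k$, with $r_1$ and $s_1$ deterministic. Suppose that
\begin{equation}\label{eq:hyp}
r_{k+1}\in\{2r_k,r_k/2\},\qquad s_{k+1}\le s_k+r_k,\qquad s_k\Prob_{(k)}(H_k)\le K_kr_k.
\end{equation}
Let $q\ge4$, let $b\le2$ be real, and put $X_k=(1+s_k/r_k)^q$. Then
\begin{equation}\label{eq:track}
\E_{(k)}[r_{k+1}^bX_{k+1}]\le\tfrac12r_k^bX_k+C_{q,b}K_k^qr_k^b.
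\end{equation}
If $K_k=K$ is constant, then for every stopping time $\kappa\le\infty$ of the block filtration,
\begin{equation}\label{eq:tracksum}
\E\sum_{k<\kappa}r_k^bX_k\le2r_1^bX_1+2C_{q,b}K^q\,\E\sum_{k<\kappa}r_k^b.
\end{equation}
\end{lemma}

\begin{proof}
Let $R=s_k/r_k$. The quantity $1+s_{k+1}/r_{k+1}$ is at most $(R+3)/2$ after a doubling, and at most $2(R+3)$ after a halving. Since $2^{b-q}\le1/4$,
\begin{equation}\label{eq:track1}
\E_{(k)}[r_{k+1}^bX_{k+1}]\le r_k^b(R+3)^q\Big(\frac14+2^{q-b}\Prob_{(k)}(H_k)\Big).
\end{equation}
Choose $R_0=R_0(q,b)$ so large that $2^{q-b}/R_0\le1/12$ and $(R_0+3)^q\le\frac32(R_0+1)^q$. If $R\ge R_0K_k$, then $\Prob_{(k)}(H_k)\le1/R_0$, and the right side of \eqref{eq:track1} is at most $\frac12r_k^bX_k$. If $R<R_0K_k$, it is at most $C_{q,b}K_k^qr_k^b$. This proves \eqref{eq:track}.

For each fixed $k$, the variable $Y_k=r_k^bX_k$ is bounded. If $\kappa$ is bounded, \eqref{eq:track} gives
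\[
\E\sum_{k<\kappa}Y_k\le Y_1+\E\sum_{k<\kappa}Y_{k+1}
\le Y_1+\frac12\E\sum_{k<\kappa}Y_k+C_{q,b}K^q\,\E\sum_{k<\kappa}r_k^b.
\]
Rearranging gives \eqref{eq:tracksum}, and monotone convergence extends it to every $\kappa$.
\end{proof}

The next lemma is the only place where the momentum affects the analysis of Algorithm \ref{alg:sum}.

\begin{lemma}\label{lem:local}
In Algorithm \ref{alg:sum}, $\|a_{k+1}-a_k\|\le r_k$, and $\|x_t-a_k\|\le5r_k$ for $t_k\le t\le t_{k+1}$.
\end{lemma}

\begin{proof}
By construction, $\|z_t-a_k\|\le r_k$ for $t_k\le t\le t_{k+1}$. We prove $\|w_{t_k}-a_k\|\le5r_k$ by induction, starting from $w_1=a_1$. If it holds for $k$, then \eqref{eq:ident} gives
\begin{equation}\label{eq:wbound}
\|w_{t_k+j}-a_k\|\le(1+4\mu^j)r_k,\qquad 0\le j\le t_{k+1}-t_k.
\end{equation}
After a doubling, $\|w_{t_{k+1}}-a_{k+1}\|\le6r_k=3r_{k+1}$. After a halving, the block had $n_k$ steps and $\mu^{n_k}\le e^{-3}<1/8$. The same distance is then at most $\frac52r_k=5r_{k+1}$. This closes the induction. Finally, $x_t$ is a convex combination of $w_t$ and $z_t$, so \eqref{eq:wbound} gives the claim.
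\end{proof}

We now show that a large gradient makes halving unlikely, and that each doubling is paid for, on average, by a decrease of $f$.

\begin{lemma}\label{lem:block}
Under Assumption \ref{as:smooth}, Algorithm \ref{alg:sum} satisfies
\begin{equation}\label{eq:halve}
\|\nabla f(a_k)\|\,\Prob_{(k)}(H_k)\le\big(200\hat L_k+5L+3\sigma\hat L_k/\hat\sigma_k\big)r_k.
\end{equation}
On the event $\{\hat L_k\ge L,\ \hat\sigma_k\ge\sigma\}$, it also satisfies
\begin{equation}\label{eq:energy}
\E_{(k)}\big[f(a_{k+1})+4\hat L_kr_{k+1}^2\big]\le f(a_k)+4\hat L_kr_k^2-\hat L_kr_k^2.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the history before the block and drop the index $k$. Number the steps of the block $1,\dots,\tau$, where $\tau\le n$ is a stopping time. Put $h=1/200$, $\zeta_j=g_j-\nabla f(x_j)$ and
\[
V=\frac{\nabla f(a)}{\hat Lr},\qquad R=\|V\|,\qquad D=\frac{a_{k+1}-a}{r},\qquad u=\frac1n\sum_{j\le\tau}\theta_j\le1.
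\]
By \eqref{eq:ident},
\begin{equation}\label{eq:D}
D=-huV+W,\qquad W=-\frac\gamma r\sum_{j\le\tau}\theta_j\big(\nabla f(x_j)-\nabla f(a)+\zeta_j\big).
\end{equation}

We first bound $W$. The map $y\mapsto\|y\|^{p-2}y$ is $(p-1)$-H\"older with constant $2^{2-p}\le2$ \cite{RN}. Therefore
\[
\|y+\zeta\|^p\le\|y\|^p+p\|y\|^{p-2}\langle y,\zeta\rangle+2\|\zeta\|^p.
\]
Applied to the martingale differences $\mathbf 1_{\{j\le\tau\}}\zeta_j$, this gives $\E\|\sum_{j\le\tau}\zeta_j\|^p\le2n\sigma^p$. We also have $\E\|\zeta_\tau\|^p\le\E\sum_{j\le\tau}\|\zeta_j\|^p\le n\sigma^p$. Since $\theta_j=1$ for $j<\tau$,
\[
\E\Big\|\sum_{j\le\tau}\theta_j\zeta_j\Big\|
\le\E\Big\|\sum_{j\le\tau}\zeta_j\Big\|+\E\|\zeta_\tau\|\le3n^{1/p}\sigma.
\]
The choice of $n$ gives $n^{1/p-1}=n^{-1/\nu}\le\hat Lr/\hat\sigma$, and Lemma \ref{lem:local} gives $\|\nabla f(x_j)-\nabla f(a)\|\le5Lr$. Hence
\begin{equation}\label{eq:W}
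\E\|W\|\le h\big(5L/\hat L+3\sigma/\hat\sigma\big).
\end{equation}

On $H_k$ we have $u=1$ and $\|D\|<1$, so $hR\le1+\|W\|$. Thus $hR\,\Prob(H_k)\le1+\E\|W\|$, which proves \eqref{eq:halve}.

Now let $\hat L\ge L$ and $\hat\sigma\ge\sigma$, so that $\E\|W\|\le8h$. Outside $H_k$ we have $\|D\|=1$, so $huR\ge1-\|W\|$. On $H_k$ we have $huR=hR$. In both cases $huR\ge\min\{hR,1\}-\|W\|$, and \eqref{eq:D} yields
\[
\langle V,D\rangle\le-R\min\{hR,1\}+2R\|W\|.
\]
Moreover,
\[
\|D\|^2\le\|D\|\le hR+\|W\|,\qquad r_{k+1}^2\le\big(\tfrac14+4\|D\|\big)r^2.
\]
The descent lemma gives $f(a_{k+1})-f(a)\le\hat Lr^2(\langle V,D\rangle+\frac12\|D\|^2)$. Combining these estimates,
\[
\frac{\E[f(a_{k+1})-f(a)+4\hat L(r_{k+1}^2-r^2)]}{\hat Lr^2}
\le-R\min\{hR,1\}+\frac{65}2hR+132h-3.
\]
If $hR>1$, the first two terms on the right have a negative sum. If $hR\le1$, their sum is at most $(65/4)^2h<265h$. The right side is therefore at most $397h-3<-1$, which proves \eqref{eq:energy}.
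\end{proof}

\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{lem:RS}
Let $Y_k$, $A_k$ and $B_k$ be non-negative and adapted, with $\E_{(k)}Y_{k+1}\le Y_k-A_k+B_k$. Almost surely on $\{\sum B_k<\infty\}$, the sequence $Y_k$ converges and $\sum A_k<\infty$.
\end{lemma}

\subsection{Last-iterate convergence for smooth objectives}

Define the increasing function
\begin{equation}
\phi(y)=\frac{y^q}{\sigma^\nu+y^\nu/(1-\mu)},\qquad y\ge0.
\end{equation}
Throughout this subsection, $s_k=\|\nabla f(a_k)\|/L$ and $X_k=(1+s_k/r_k)^q$. Lemma \ref{lem:local} gives $s_{k+1}\le s_k+r_k$, and also
\begin{equation}\label{eq:gradblock}
\|\nabla f(x_t)\|\le L(s_k+5r_k)\le5Lr_kX_k^{1/q}\qquad(t_k\le t<t_{k+1}).
\end{equation}

\begin{theorem}[Quantitative last-iterate convergence]\label{thm:main}
Let Assumption \ref{as:smooth} hold. Run Algorithm \ref{alg:sum} with $\hat L_k=L$, $\hat\sigma_k=\sigma$ and $r_1=\sqrt{\Delta/L}$. Then
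\begin{equation}\label{eq:main}
\E\sum_{t=1}^\infty\phi(\|\nabla f(x_t)\|)\le C_pL\Delta.
\end{equation}
In particular, for every $\epsilon>0$,
\begin{equation}\label{eq:count}
\E N(\epsilon)\le C_p\frac{L\Delta}{\epsilon^2}\Big(\frac1{1-\mu}+\Big(\frac\sigma\epsilon\Big)^\nu\Big).
\end{equation}
For an arbitrary $r_1>0$, both bounds hold with $\Delta+Lr_1^2X_1$ in place of $\Delta$.
\end{theorem}

\begin{proof}
Let $\Phi_k=f(a_k)-f^*+4Lr_k^2\ge0$. By \eqref{eq:energy},
\begin{equation}\label{eq:super}
\E_{(k)}\Phi_{k+1}\le\Phi_k-Lr_k^2,
\end{equation}
so $\E\sum_kr_k^2\le\Delta/L+4r_1^2$. By \eqref{eq:halve}, the hypotheses \eqref{eq:hyp} hold with $K=208$. Lemma \ref{lem:track} with $b=2$ then gives
\begin{equation}\label{eq:rX}
\E\sum_kr_k^2X_k\le C_p\big(\Delta/L+r_1^2X_1\big).
\end{equation}

Next we pass from blocks to steps. For $y\ge Lr_k$,
\[
n_k\le4\Big(\frac1{1-\mu}+\frac{\sigma^\nu}{(Lr_k)^\nu}\Big)
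\le\frac4{(Lr_k)^\nu}\Big(\sigma^\nu+\frac{y^\nu}{1-\mu}\Big),
\]
so $n_k\phi(y)\le4y^q/(Lr_k)^\nu$. Take $y=5Lr_kX_k^{1/q}$. By \eqref{eq:gradblock}, block $k$ contributes at most $4\cdot5^qL^2r_k^2X_k$ to the sum in \eqref{eq:main}. Together with \eqref{eq:rX}, this proves the bound for arbitrary $r_1$.

If $r_1=\sqrt{\Delta/L}$, then $\|\nabla f(x_1)\|^2\le2L\Delta$ gives $X_1\le(1+\sqrt2)^q$, and \eqref{eq:main} follows. Finally, $\phi(\epsilon)N(\epsilon)$ is at most the sum in \eqref{eq:main}, which gives \eqref{eq:count}.
\end{proof}

\begin{remark}
Let $p=2$. Arjevani et al.\ \cite[Theorem 3 and its proof]{ACD} show that there are absolute constants $c,c'>0$ with the following property. For $\epsilon\le c'\sqrt{L\Delta}$, there is a distribution over high-dimensional problems on which, with probability at least $1/2$, the first $cL\Delta\sigma^2\epsilon^{-4}$ queries of any randomized algorithm all have gradient norm above $\epsilon$. If also $\epsilon^2\le(1-\mu)\sigma^2$, no algorithm can therefore improve \eqref{eq:count} by more than an absolute constant. For $p<2$, our exponent $q=(3p-2)/(p-1)$ is the one known for finding a single stationary point under heavy-tailed noise \cite{Zhang}.
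\end{remark}

Inequality \eqref{eq:main} controls all three output rules compared in \cite{Xu}: the last, the random and the minimum output.

\begin{corollary}\label{cor:outputs}
Under the conditions of Theorem \ref{thm:main}, with $r_1=\sqrt{\Delta/L}$, the following hold.
\begin{itemize}
\item[(i)] $\nabla f(x_t)\to0$ almost surely and in mean square, and $f(x_t)$ converges almost surely.
\item[(ii)] Almost surely, $\sum_t\|\nabla f(x_t)\|^q<\infty$ and
\begin{equation}\label{eq:littleo}
\min_{t\le T}\|\nabla f(x_t)\|^2\le\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2=o(T^{-2/q}).
\end{equation}
\item[(iii)] Let $U$ be uniform on $[1/2,1]$ and independent of the run, and put $\tilde x_t=x_{\lceil Ut\rceil}$. For every $t\ge1$,
\[
\E\|\nabla f(\tilde x_t)\|^2\le C_p\Big[\Big(\frac{L\Delta\sigma^\nu}t\Big)^{2/q}+\frac{L\Delta}{(1-\mu)t}\Big].
\]
On each fixed problem, the left side is $o(t^{-2/q})$.
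\end{itemize}
\end{corollary}

\begin{proof}
Comparing the two terms in the denominator of $\phi$ gives
\begin{equation}\label{eq:invert}
y^2\le\big(2\sigma^\nu\phi(y)\big)^{2/q}+\frac{2\phi(y)}{1-\mu}.
\end{equation}
By \eqref{eq:main}, $\phi(\|\nabla f(x_t)\|)\to0$ almost surely and in mean. Both gradient limits in (i) follow from \eqref{eq:invert} and Jensen's inequality. By \eqref{eq:super} and Lemma \ref{lem:RS}, $\Phi_k$ converges and $r_k\to0$. Within block $k$,
\[
|f(x_t)-f(a_k)|\le5r_k\|\nabla f(x_t)\|+\tfrac{25}2Lr_k^2,
\]
so $f(x_t)$ converges.

Since $\phi(y)\sim y^q/\sigma^\nu$ as $y\to0$, the series in (ii) converges. For every $J$, H\"older's inequality gives
\[
\sum_{J<t\le T}\|\nabla f(x_t)\|^2\le T^{1-2/q}\Big(\sum_{t>J}\|\nabla f(x_t)\|^q\Big)^{2/q}.
\]
Letting $T\to\infty$ and then $J\to\infty$ proves \eqref{eq:littleo}.

For (iii), the probability that $\lceil Ut\rceil=j$ is at most $2/t$, and it is zero for $j<t/2$. Hence
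\[
\E\phi(\|\nabla f(\tilde x_t)\|)\le\frac2t\sum_{j\ge t/2}\E\phi(\|\nabla f(x_j)\|).
\]
This is at most $C_pL\Delta/t$, and it is $o(1/t)$. Apply \eqref{eq:invert} and Jensen's inequality.
\end{proof}

\begin{remark}
The point $\tilde x_t$ is the current iterate of a run that idles on a fraction $1-U$ of its steps. This builds the random output of \cite{GL} into the clock, with no stored iterates, and it at most doubles $N(\epsilon)$. Proposition \ref{prop:det} shows that no deterministic step-size rule gives a uniform rate at every time.
\end{remark}

The exponent $q$ does not depend on knowing the constants of the problem.

\begin{theorem}[Unknown constants]\label{thm:free}
Let Assumption \ref{as:smooth} hold. Run Algorithm \ref{alg:sum} with any $r_1>0$ and
\[
\hat L_k=\hat\sigma_k=M_k:=1+\sum_{j<k}\min\{1,r_j^2\}.
\]
Then $\sum_t\|\nabla f(x_t)\|^q<\infty$ almost surely. In particular, $\nabla f(x_t)\to0$ and \eqref{eq:littleo} holds almost surely.
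\end{theorem}

\begin{proof}
Put $M=\max\{L,\sigma,17\}$ and $\Psi_k=f(a_k)-f^*+4M_kr_k^2$. We have $4(M_{k+1}-M_k)r_{k+1}^2\le16r_k^2$. On $\{M_k\ge M\}$, inequality \eqref{eq:energy} therefore gives
\[
\E_{(k)}\Psi_{k+1}\le\Psi_k-r_k^2.
\]
The sequence $M_k$ is non-decreasing and each $\Psi_j$ is bounded. Hence, for every $j$, the series $\sum_{k\ge j}r_k^2$ is almost surely finite on $\{M_j\ge M\}$. So $M_k$ is almost surely bounded, whether or not it ever reaches $M$. By the definition of $M_k$, this implies $\sum_kr_k^2<\infty$ almost surely.

By \eqref{eq:halve}, the hypotheses \eqref{eq:hyp} hold with $K_k=(200M_k+5L+3\sigma)/L$, even if $M_k$ stays below $L$ and $\sigma$. Since $\sum_kK_k^qr_k^2<\infty$ almost surely, \eqref{eq:track} and Lemma \ref{lem:RS} give $\sum_kr_k^2X_k<\infty$ almost surely.

For all large $k$ we have $r_k\le1$, and then $n_k\le5r_k^{-\nu}/(1-\mu)$. By \eqref{eq:gradblock}, such a block contributes at most $5(5L)^qr_k^2X_k/(1-\mu)$ to $\sum_t\|\nabla f(x_t)\|^q$. The series converges, and \eqref{eq:littleo} follows as before.
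\end{proof}

Under gradient domination, the unmodified last iterate has a rate at every time.

\begin{theorem}[Gradient domination]\label{thm:KL}
Let Assumption \ref{as:smooth} hold, and suppose that $f-f^*\le A\|\nabla f\|^\alpha$ on $\R^d$ for some $A>0$ and $\alpha\in(0,2]$. Then Algorithm \ref{alg:sum}, with $\hat L_k=L$, $\hat\sigma_k=\sigma$ and any $r_1>0$, satisfies
\[
\E f(x_t)-f^*=O\big(t^{-\alpha/(q-\alpha)}\big).
\]
\end{theorem}

\begin{proof}
In this proof, $c$ denotes constants that may depend on the problem and the inputs, but not on time. Let $\kappa(t)=\min\{k:t_k>t\}$. This is a bounded stopping time, and step $t$ lies in block $\kappa(t)-1$. By \eqref{eq:super}, the function $F(t)=\E\Phi_{\kappa(t)}$ is non-increasing.

Smoothness gives $f(y)-f^*\le2(f(x)-f^*)+L\|y-x\|^2$. With Lemma \ref{lem:local}, this yields
\[
\Phi_{k+1}\le5\Phi_k,\qquad f(x_t)-f^*\le36\Phi_{\kappa(t)}.
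\]
It therefore suffices to bound $F$. With $I=\{k:\kappa(T)-1\le k<\kappa(2T)\}$,
\begin{equation}\label{eq:F1}
TF(2T)\le\sum_{T<t\le2T}F(t)\le5\,\E\sum_{k\in I}n_k\Phi_k.
\end{equation}

Put $\vartheta=\alpha/q\le1/2$. The hypothesis gives $\Phi_k\le c(r_k^\alpha X_k^\vartheta+r_k^2)$. If $r_k>1$, then $n_k\Phi_k\le cr_k^2X_k$, and these terms have finite total expectation by \eqref{eq:rX}. If $r_k\le1$, then
\begin{equation}\label{eq:F2}
n_k\Phi_k\le cr_k^{\alpha-\nu}X_k^\vartheta\le c\,(r_k^2)^\vartheta(r_k^{-\nu}X_k)^{1-\vartheta}.
\end{equation}

We sum the two factors separately. Optional stopping in \eqref{eq:super} and the bound $r_{\kappa(T)-1}\le2r_{\kappa(T)}$ give
\[
\E\sum_{k\in I}r_k^2\le5F(T)/L.
\]
A halving occurs only after at least $(\sigma/(Lr_k))^\nu$ steps, and a doubling divides $r_k^{-\nu}$ by at least $4$. Hence
\[
r_{k+1}^{-\nu}\le\tfrac14r_k^{-\nu}+c(t_{k+1}-t_k).
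\]
Summing over $k\le\kappa(2T)-2$ shows that $\sum_{k<\kappa(2T)}r_k^{-\nu}\le cT$. Lemma \ref{lem:track} with $b=-\nu$ then gives $\E\sum_{k\in I}r_k^{-\nu}X_k\le cT$.

By \eqref{eq:F1}, \eqref{eq:F2} and H\"older's inequality,
\[
F(2T)\le c\big(F(T)/T\big)^\vartheta+c/T.
\]
Let $Y(T)=T^{\vartheta/(1-\vartheta)}F(T)$. Since $\vartheta/(1-\vartheta)\le1$, we obtain $Y(2T)\le c(Y(T)^\vartheta+1)$. Thus $Y$ is bounded on the powers of two, and it is bounded everywhere because $F$ is non-increasing. Finally, $\vartheta/(1-\vartheta)=\alpha/(q-\alpha)$.
\end{proof}

\begin{remark}
For $p=2$, this is the rate obtained in \cite{Fat} with a schedule that depends on $\alpha$. Under the Polyak--\L ojasiewicz condition ($\alpha=2$), it is $O(1/t)$.
\end{remark}

\subsection{Last-iterate convergence for neural networks}

\begin{theorem}[Locally Lipschitz losses]\label{thm:ns}
Let Assumption \ref{as:ns} hold, and run Algorithm \ref{alg:ns} with any $\beta,r_1>0$.
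\begin{itemize}
\item[(i)] $\Gamma(x_t)\to0$ almost surely and in mean square. Thus, almost surely, for all $\delta,\epsilon>0$ only finitely many iterates fail to be $(\delta,\epsilon)$-stationary, and every accumulation point is Clarke critical.
\item[(ii)] If $G$ is constant and $r_1=\sqrt{\Delta/\beta}$, then
\[
\E\sum_{t=1}^\infty\Gamma(x_t)^4\le C\beta\Delta G^2.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Condition on the history before block $k$ and drop the index $k$. The iterates of the block, and $a_{k+1}$, lie within distance $r$ of $a$. The query points $y_t$ lie within distance $2r$ of $a$, and $f$ is $G_k$-Lipschitz on that ball. Each $y_t$ has a conditional density, so almost surely it avoids the null set in Assumption \ref{as:ns}.

We first derive the descent estimate of \cite{CMO}. Let $f_\rho(x)=\E_Zf(x+\rho Z)$, with $Z$ uniform on the unit ball. Then $\nabla f_\rho(x)=\E_Z\nabla f(x+\rho Z)$. The increment $x_{t+1}-x_t$ is known before step $t$, so averaging over $\xi_t$, $Z_t$ and $U_t$ gives
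\begin{equation}\label{eq:chain}
\E_t\langle g_t,x_{t+1}-x_t\rangle=f_\rho(x_{t+1})-f_\rho(x_t).
\end{equation}
For $\|v\|\le\rho$, non-expansiveness of the projection gives
\[
\|\Pi_\rho(m-\gamma g_t)-v\|^2\le\|m-v\|^2-2\gamma\langle g_t,m-v\rangle+\gamma^2\|g_t\|^2.
\]
Sum this over the block, and take $v=-\rho\bar g/\|\bar g\|$, or $v=0$ if $\bar g=0$. This yields
\[
\sum_t\langle g_t,x_{t+1}-x_t\rangle\le-r\|\bar g\|+\frac{\rho^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2.
\]
The last two terms have total expectation at most $rG_k/\sqrt n\le\beta r^2$. Also $|f_\rho-f|\le G_k\rho\le\beta r^2$ at both $a$ and $a_{k+1}$. With \eqref{eq:chain}, we get
\[
\E f(a_{k+1})-f(a)\le-r\E\|\bar g\|+3\beta r^2.
\]

Let $P$ be the probability of doubling. Then $\E\|\bar g\|\ge30\beta rP$ and $\E r_{k+1}^2=(\frac14+\frac{15}4P)r^2$. The terms in $P$ cancel, and
\[
\E[f(a_{k+1})+8\beta r_{k+1}^2]\le f(a)+8\beta r^2-3\beta r^2.
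\]

Next, let $\bar v$ be the mean of $\nabla f(y_t)$ over the block. Then $\bar v\in\partial_{2r}f(a)$, so $\Gamma(a)\le\max\{2\beta r,\|\bar v\|\}$. On $H_k$ this gives $\Gamma(a)\le30\beta r+\|\bar g-\bar v\|$. Orthogonality of martingale differences gives $\E\|\bar g-\bar v\|\le G_k/\sqrt n\le\beta r$. Hence
\[
\Gamma(a)\Prob(H_k)\le31\beta r.
\]

Now remove the conditioning. The descent estimate gives $3\beta\,\E\sum_kr_k^2\le\Delta+8\beta r_1^2$. The hypotheses \eqref{eq:hyp} hold with $s_k=\Gamma(a_k)/\beta$ and $K=31$. Lemma \ref{lem:track}, with $q=4$ and $b=2$, yields
\begin{equation}\label{eq:rXns}
\E\sum_kr_k^2X_k\le C\big(\Delta/\beta+r_1^2X_1\big).
\end{equation}
In block $k$ we have $\Gamma(x_t)\le\beta r_kX_k^{1/4}$, so $\Gamma(x_t)^2\le\beta^2r_k^2X_k$. Every block is finite. Thus \eqref{eq:rXns} gives $\Gamma(x_t)\to0$ almost surely and $\E\sup_t\Gamma(x_t)^2<\infty$. Part (i) follows from dominated convergence and the continuity of $\Gamma$.

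If $G$ is constant, then $\Gamma\le G$ everywhere. The contribution of block $k$ to $\sum_t\Gamma(x_t)^4$ is at most
\[
\Big(1+\frac{G^2}{\beta^2r_k^2}\Big)\max_{t\text{ in block }k}\Gamma(x_t)^4\le2G^2\beta^2r_k^2X_k.
\]
For $r_1=\sqrt{\Delta/\beta}$, inequality \eqref{eq:gold} gives $X_1\le16$. Part (ii) now follows from \eqref{eq:rXns}.
\end{proof}

\begin{remark}
Consider a feedforward, convolutional or residual network of any depth, built from affine maps, max-pooling, and ReLU, ELU or tanh activations. Train it on a finite data set with the square or cross-entropy loss. Backpropagation returns the gradient almost everywhere \cite{BP}, and its output is bounded by a polynomial in $\|x\|$ that can be computed from the architecture and the data. Part (i) therefore applies with no assumption on the trajectory. In comparison, the almost sure results for non-smooth networks in \cite{DDKL,BP} assume bounded iterates.

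With $\beta=\epsilon/\delta$, part (ii) bounds the expected total number of iterates that are not $(\delta,\epsilon)$-stationary by $C\Delta G^2\delta^{-1}\epsilon^{-3}$. This is the order shown in \cite{CMO} to be optimal for finding one such stationary point.
\end{remark}

\section{Necessity of feedback}

Fix $\mu$ and $\lambda$ as in Section 2. A \emph{step-size rule} chooses $\eta_t\ge0$ in \eqref{eq:sum} as a measurable function of $g_1,\dots,g_t$ and an independent random seed. Algorithm \ref{alg:sum} is such a rule.

Let $\mathcal P$ be the class of problems on $\R^2$ with $x_1=0$, a $1$-Lipschitz gradient, $f(0)-f^*\le1$, and unbiased noise of norm at most $1$. Our examples have the form
\[
f_\omega(u,v)=\frac{u^2}2-\int_0^v\omega(y)\,dy,
\]
where $\omega:\R\to(0,1]$ is $1$-Lipschitz and $\int_0^\infty\omega\le1$. We build $\omega$ from a gentle slope and short steep stretches:
\[
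\omega_0(v)=\frac1{4(1+v^2)},\qquad\chi_{V,c}(v)=\tfrac12\max\{c-|v-V|,0\}.
\]
Their Lipschitz constants are at most $1/4$ and $1/2$, respectively. Also $\int_0^\infty\omega_0=\pi/8$ and $\int\chi_{V,c}=c^2/2$.

Write $x_t=(u_t,v_t)$. Noise will act only on the first coordinate, so $v_t$ is non-decreasing. Consequently, $\nabla f_\omega(x_t)\to0$ forces $v_t\to\infty$.

\begin{theorem}\label{thm:lower}
Suppose that the rule is a deterministic schedule, or that it always satisfies $\eta_{t+1}\le\eta_t$. Let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing and positive on $(0,\infty)$. Then, on some problem in $\mathcal P$,
\[
\Prob\Big(\sum_{t=1}^\infty\psi(\|\nabla f(x_t)\|)=\infty\Big)>0.
\]
Consequently, $\sup_{\mathcal P}\E N(\epsilon)=\infty$ for some $\epsilon>0$.
\end{theorem}

\begin{proof}
Suppose that the series is almost surely finite on every problem in $\mathcal P$. Then $\nabla f(x_t)\to0$ almost surely on each of them. Take $g_t=\nabla f_\omega(x_t)+(\zeta_t,0)$ with independent uniform signs $\zeta_t$. Use the same signs and the same seed for all $\omega$.

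We first show that the step sizes vanish. We have $u_t\to0$, and \eqref{eq:wz} gives
\[
(1+\lambda\mu)w_{t+1}=x_{t+1}+\lambda\mu w_t.
\]
So the first coordinate of $w_t$ tends to zero, and so does that of $m_t=w_{t+1}-w_t$. By \eqref{eq:sum}, $\eta_t(u_t+\zeta_t)\to0$, and hence $\eta_t\to0$ almost surely.

For $t\ge T$, \eqref{eq:sum} and $\omega\le1$ give
\[
v_{t+1}-v_t\le e_T:=\frac2{1-\mu}\sup_{i\ge T}\eta_i+\sum_{i\le T}\mu^{T-i}\eta_i.
\]
We have $e_T\to0$ almost surely. Under either hypothesis on the rule, $e_T$ is a function of $g_1,\dots,g_T$ and the seed only.

We now place steep stretches where the method has already slowed down. Let
\[
c_j=2^{-j},\qquad J_j=\lceil1/\psi(c_j/4)\rceil,\qquad V_0=0.
\]
Given $\omega_{j-1}$, choose $T_j$, and then $V_j\ge V_{j-1}+2$, so that for the run on $\omega_{j-1}$ the event
\[
\Omega_j=\{e_{T_j}\le c_j/J_j,\ v_{T_j}\le V_j-1\}
\]
has probability at least $1-2^{-j}$. Put $\omega_j=\omega_{j-1}+\chi_{V_j,c_j}$ and $\omega=\lim_j\omega_j$. The added functions have disjoint supports and total integral $1/6$, so $f_\omega$ defines a problem in $\mathcal P$.

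The functions $\omega$ and $\omega_{j-1}$ agree on $(-\infty,V_j-1]$. On $\Omega_j$, the two runs therefore have the same $g_1,\dots,g_{T_j}$ and the same $e_{T_j}$. The run on $\omega$ has $v_t\to\infty$ almost surely, so on $\Omega_j$ it crosses $[V_j-c_j/2,V_j+c_j/2]$ with increments at most $c_j/J_j$. At least $J_j$ iterates lie in this interval, and each has gradient norm at least $c_j/4$. Together they contribute at least $1$ to the series.

By the Borel--Cantelli lemma, almost surely all but finitely many $\Omega_j$ occur. The series then diverges almost surely, which is a contradiction.

For the last claim, suppose that $B_j=\sup_{\mathcal P}\E N(2^{-j})$ is finite for all $j\ge1$. Put
\[
\psi(y)=\sum_{j\ge1}\frac{2^{-j}}{1+B_j}\mathbf 1_{\{y>2^{-j}\}}.
\]
Then $\E\sum_t\psi(\|\nabla f(x_t)\|)\le1$ throughout $\mathcal P$, contrary to the first claim.
\end{proof}

\begin{remark}
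The theorem covers the schedules of \cite{Xu}, prescribed cyclic or warm-restart schedules, AdaGrad-Norm, and every gradient-based diagnostic that can only lower the step size. None of these makes any fixed power of the gradient norm almost surely summable on all of $\mathcal P$. Theorem \ref{thm:free} does so for the fourth power.
\end{remark}

The last result explains why Theorem \ref{thm:main} counts the bad iterates and does not bound the time of the last one. It extends an observation of Drori and Shamir \cite{DS} from fixed steps to feedback rules.

\begin{proposition}\label{prop:det}
For a step-size rule that uses no random seed, $\sup_{\mathcal P}\E\|\nabla f(x_t)\|$ does not tend to zero.
\end{proposition}

\begin{proof}
Suppose that it does, and choose $T$ so that the supremum is below $1/8$ for all $t\ge T$. Use exact gradients, so that every run is deterministic and has $v_t\to\infty$.

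Let $V=v_T+1$ for the run on $\omega_0$. The run on $\omega_0+\chi_{V,1/2}$ has the same first $T$ iterates. Let $t>T$ be its first index with $v_t\ge V-1/4$. The gradient norm at that iterate is below $1/8$, so $V':=v_t>V+1/4$.

All earlier iterates lie to the left of $V'-1/2$. The run on $\omega_0+\max\{\chi_{V,1/2},\chi_{V',1/2}\}$ therefore also has $v_t=V'$. This problem belongs to $\mathcal P$, and its gradient norm at $x_t$ is at least $1/4$, which is a contradiction.
\end{proof}

\section{Conclusions}

For smooth non-convex problems with finite variance and known constants, a feedback step size makes all but $O(L\Delta\sigma^2\epsilon^{-4})$ iterates of SUM $\epsilon$-stationary, in expectation and for all small $\epsilon$ at once. In the dimension-free minimax sense, last-iterate convergence thus costs only a constant factor more than finding one stationary point. Deterministic schedules and non-increasing rules cannot give a uniform bound for all $\epsilon$. The same feedback, applied to a restarted momentum method, gives last-iterate Goldstein stationarity for non-smooth networks without a bound on the weights.

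The numerical constants have not been optimized, and we report no experiments. When $L$ and $\sigma$ are unknown, we have proved almost sure summability only. Whether \eqref{eq:count} can be attained in that case remains open.

\end{document}
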